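\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\title{With Three or More States, Social Learning Can Rank\\ Generic Full-Support Signals in Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare information structures in the classical sequential social learning model with finitely many states, at least three. Signals identify the state, never rule out a state, and have finite Kullback--Leibler divergences. Take finitely many such structures and assign to each an arbitrary payoff between the no-information and full-information payoffs. We construct one finite decision problem that approximates all of these payoffs, in every equilibrium, in each of three cases: the divergence vectors are pairwise nonproportional, as is generic for finite signals; private beliefs have densities on the simplex and the divergence vectors differ; or the signals are normal with different precisions. The approximation holds for all late agents when likelihood ratios are bounded, and for an arbitrarily long range of agents otherwise. Consequently, the weak social value order of Sato and Shimizu reduces to Blackwell equivalence when beliefs have densities, and it ranks almost no pair of finite signals. For normal signals, an almost complete reversal of the Blackwell ranking occurs even with single-crossing payoffs.
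\end{abstract}

\section{Introduction}

A single decision maker is free to ignore part of what she knows. This is why a signal that is more informative in the sense of Blackwell (1953) is worth at least as much to her, whatever her preferences.

A society that learns from observed actions has no such freedom. Each agent chooses for herself, and whatever her choice does not reveal is lost to her successors. A better signal changes the choices, and so it changes what is lost.

Consider buyers of a new machine that may be excellent, defective, or mediocre. Each buyer makes small decisions, such as how much insurance to take, that turn on whether the machine is defective. She also makes one large decision, whether to reorganize production around it, that turns on whether it is mediocre. No single buyer knows enough to reorganize. Her small decisions nevertheless reveal her experience, and evidence on the large question accumulates as a by-product. Once a defect has become very unlikely, the small decisions stop varying and the evidence stops arriving. A better signal may settle the small question too soon.

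Sato and Shimizu (2025) introduced the problem of ranking signals by the payoffs of all agents, across all decision problems, in this model. They work with two states. Their main order compares every equilibrium under one signal with every equilibrium under the other, and it is so demanding that most signals are not ranked against themselves. They therefore also define a \emph{weak} order, which may select a favorable equilibrium for the superior signal. They show that it is strictly stronger than the Blackwell order and leave its characterization open. One might expect the two orders to differ only for close comparisons, so that a large enough improvement helps everyone.

We ask: \emph{With more than two states, what does the quality of private information imply about the payoffs of later agents, if preferences are unknown?} For generic signals that rule out no state, it implies nothing.

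Throughout, there are finitely many states and at least three. Signal distributions are distinct across states, mutually absolutely continuous, and have finite Kullback--Leibler divergences. Normalize the no-information payoff to $0$ and the full-information payoff to $1$. Theorem~\ref{thm:main} takes finitely many information structures and arbitrary targets in $[0,1]$. It produces one finite decision problem in which each structure approximately earns its own target in every equilibrium. The theorem applies if the vectors of divergences from a reference state are pairwise nonproportional. If private beliefs have densities on the simplex, these vectors need only be distinct. It also applies to normal signals of different precisions. The conclusion covers all late agents if likelihood ratios are bounded, and an arbitrarily long range of agents otherwise. In particular, a nearly perfect signal can give later agents almost nothing while a very weak garbling of it gives them almost everything.

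We then ask: \emph{Which pairs does the weak order rank?} Theorem~\ref{thm:order} gives a complete answer for signals whose beliefs have densities: only Blackwell equivalent pairs. For finite signals, the ranked pairs lie in a closed set of measure zero.

The proof rests on one observation. When actions reveal signals, public log-odds travel along a ray whose direction is given by ratios of divergences. With three or more states, different signals can follow different rays, and a decision problem can halt learning on one ray without affecting another. The delicate case is that of two signals with the same ray and different speeds, as with a larger sample or a higher precision. We show that, for beliefs with densities and for normal signals, a finite menu causes a rounding loss whose relevant term does not depend on the signal. The same loss deflects a slow process more than a fast one, which turns a difference in speed into a difference in direction.

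Section~\ref{sec:restricted} considers two restricted environments. Theorem~\ref{thm:monotone} reverses the ranking of any two normal precisions with ordered actions and single-crossing payoffs. Proposition~\ref{prop:symmetric} treats symmetric finite signals on three states, which Theorem~\ref{thm:main} does not cover.

\subsection{Related Literature}

The closest work is Sato and Shimizu (2025), from which we take the question and the weak order. Their Example~1 gives particular signals and a decision problem in which a Blackwell improvement hurts every agent after the first. Their Theorem~2 obtains rankings from conclusive signals, and their Theorem~4 recovers the Blackwell ranking with binary states, signals, and actions in the absence of ties. Their general negative results duplicate actions and select a revealing equilibrium for one signal and a babbling equilibrium for the other. We borrow the idea of enlarging the menu so that actions carry messages. Here small stakes replace indifference, and no equilibrium is selected. That rich menus reveal private information goes back to Lee (1993); see also Ali (2018).

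The model is that of Banerjee (1992), Bikhchandani, Hirshleifer, and Welch (1992), and Smith and S\o rensen (2000). Bikhchandani, Hirshleifer, and Welch already observed that public information can hurt some agents. With many states, Arieli and Mueller-Frank (2021) and Kartik, Lee, Liu, and Rappoport (2024) give conditions for learning in the limit. Chen (2026) shows that learning can depend on the prior, and can require society to distinguish payoff-equivalent states. These papers ask whether a given signal leads to learning. We ask which payoffs several signals can jointly produce. Noguchi, Sato, Shimizu, and Sugano (2026) compare observation networks rather than signals.

When signals are observed, large samples are compared through divergences, and a Blackwell improvement never hurts (Moscarini and Smith, 2002; Mu, Pomatto, Strack, and Tamuz, 2021). When only actions are observed, Hann-Caruthers, Martynov, and Tamuz (2018) show in the binary model that public log-odds grow sublinearly. Our Lemma~\ref{lem:capture} is a quantitative, multidimensional relative of their result.

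\section{Model}\label{sec:model}

Agents $i=1,2,\dots$ move in sequence. The state lies in $\Omega=\{0,1,\dots,d\}$, where $d\ge2$, and is drawn once from a full-support prior $\mu_0$. A decision problem $\D=(A,u)$ consists of a finite action set and a common payoff function $u:A\times\Omega\to\R$. An information structure is a map $\pi:\Omega\to\Delta(S)$, where $S$ is a standard Borel space.

Given the state $\omega$, signals $s_1,s_2,\dots$ are independent draws from $\pi(\cdot|\omega)$. Agent $i$ sees $s_i$ and the actions $a_1,\dots,a_{i-1}$. She chooses $a_i$, possibly at random, and receives $u(a_i,\omega)$. A strategy profile $\sigma$ is an \emph{equilibrium} if each action almost surely maximizes the agent's posterior expected payoff. Let $V_i^{\D}(\pi,\sigma)$ be her ex ante payoff. A decision problem is \emph{normalized} if
\[
\max_a\sum_\omega\mu_0(\omega)u(a,\omega)=0
\qquad\text{and}\qquad
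\sum_\omega\mu_0(\omega)\max_a u(a,\omega)=1 .
\]
All equilibrium payoffs then lie in $[0,1]$.

We call $\pi$ \emph{regular} if the distributions $\pi(\cdot|\omega)$ are distinct, mutually absolutely continuous, and have finite Kullback--Leibler divergences. We write $\PP_\omega$ for probability in state $\omega$. The symbols $\PP$ and $\E$ always refer to state $0$. Define
\[
\lambda_j(s)=\log\frac{d\pi(\cdot|0)}{d\pi(\cdot|j)}(s),\qquad
v_j(\pi)=\E[\lambda_j],\qquad j=1,\dots,d .
\]
Thus $v(\pi)\in(0,\infty)^d$ lists the divergences from state $0$ to the other states. We call it the \emph{divergence vector}. Any state can be labeled $0$.

A regular structure is \emph{bounded} if $\lambda$ is essentially bounded, as it is whenever $S$ is finite. It is \emph{diffuse} if $\lambda$ has a Lebesgue density on $\R^d$, or equivalently if the private belief has a density on the simplex. Dirichlet beliefs and multivariate normal signals with affinely independent means and a common nonsingular covariance are examples. We reserve the term \emph{normal} for real-valued signals with $\pi(\cdot|\omega)=N(m_\omega,1/p)$, where the means are distinct and $p>0$ is the precision. These are not diffuse.

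Let $\F_i$ be the information in $a_1,\dots,a_i$. Let $Z^i\in\R^d$ be the \emph{public log-odds}: $Z^i_j$ is the logarithm of the odds of state $0$ against state $j$ given $\F_i$. Agent $i$ acts at the log-odds $Y^i=Z^{i-1}+\lambda(s_i)$. Define the \emph{score} of an action at $y\in\R^d$, and the best score, by
\[
f_a(y)=\mu_0(0)\Big[u(a,0)+\sum_{j=1}^d u(a,j)e^{-y_j}\Big],\qquad F(y)=\max_a f_a(y).
\]
The optimal actions at $y$ are those with the best score. A change of measure gives, in every equilibrium,
\begin{equation}\label{eq:payoff}
V_i^{\D}(\pi,\sigma)=\E[F(Y^i)].
\end{equation}

Our decision problems are built from bets. The \emph{bet} $(j,c)$ wins $1/\mu_0(0)$ in state $0$, loses $e^c/\mu_0(0)$ in state $j$, and pays nothing otherwise. Its score is $1-e^{c-y_j}$. Given finitely many bets with positive stakes, a \emph{portfolio} is a subset of them, and it pays their stake-weighted sum. The best portfolios at $y$ hold every bet with $c<y_j$ and none with $c>y_j$.

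\section{Results}\label{sec:results}

We begin with the order to be characterized.

\begin{definition}[Sato and Shimizu, 2025, Section 4.2]
$\pi$ is \emph{weakly more socially valuable} than $\pi'$, written $\pi\succsim_W\pi'$, if the following holds. For each $\D$ and each equilibrium $\sigma'$ under $\pi'$, some equilibrium $\sigma$ under $\pi$ has $V_i^{\D}(\pi,\sigma)\ge V_i^{\D}(\pi',\sigma')$ for all $i$.
\end{definition}

The next example formalizes the story in the Introduction.

\begin{example}\label{ex:machine}
There are three equally likely states and two signals. The probability of the good signal is as follows.
\[
\begin{array}{l|ccc|c}
 & 0\ (\text{excellent}) & 1\ (\text{defective}) & 2\ (\text{mediocre}) & v_2/v_1\\ \hline
\pi & 0.9 & 0.1 & 0.5 & 0.209\ldots\\
\pi' & 0.7 & 0.3 & 0.5 & 0.242\ldots
\end{array}
\]
The structure $\pi'$ is obtained from $\pi$ by flipping the signal with probability $1/4$.

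Fix a large integer $L$. The actions are the portfolios of the small bets $(1,c)$, $c=-L,\dots,L$, each with stake $L^{-2}$, and the large bet $(2,0.225L)$, with stake $1$. As $L\to\infty$, the no-information and full-information payoffs tend to $0$ and $1$.

Under either structure, $\lambda_1=\pm b$ for some $b>1/2$. The small bets therefore reveal each signal until $|Z^i_1|$ first exceeds $L+b$. Up to that date, $Z^i$ is a random walk. In state $0$, by the law of large numbers, it ends within $o(L)$ of $(L,Lv_2/v_1)$ with probability tending to one. No bet responds to a signal there, so a cascade begins. The cascade takes the large bet under $\pi'$ and declines it under $\pi$. By \eqref{eq:payoff}, the payoff of late agents tends to $1$ under $\pi'$ and to $0$ under $\pi$ as $L\to\infty$. \qed
\end{example}

Our main result shows that every profile of payoffs can arise in this way.

\begin{theorem}[Arbitrary payoffs]\label{thm:main}
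Let $\pi^1,\dots,\pi^K$ be regular information structures on at least three states. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] No two of the vectors $v(\pi^k)$ are proportional.
\item[(b)] Every $\pi^k$ is diffuse, and the vectors $v(\pi^k)$ are distinct.
\item[(c)] The $\pi^k$ are normal, with the same means and distinct precisions.
\end{enumerate}
Take any $w_1,\dots,w_K\in[0,1]$, any $\varepsilon>0$, and any integer $T\ge1$. There exist a normalized decision problem $\D$ and an integer $N\ge1$ such that
\[
\big|V_i^{\D}(\pi^k,\sigma)-w_k\big|\le\varepsilon
\]
for every $k$, every equilibrium $\sigma$ under $(\D,\pi^k)$, and every agent $i$ with $N\le i\le TN$. If every $\pi^k$ is bounded, $\D$ and $N$ can be chosen so that this holds for all $i\ge N$.
\end{theorem}

Condition (b) holds for every strict Blackwell chain of diffuse signals, as the proof of Theorem~\ref{thm:order} shows. It holds, for instance, for one, two, \dots, $K$ draws from the same diffuse source.

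The upper limit on $i$ cannot be dropped in general. When a single signal can make an agent almost certain of any state, payoffs converge to $1$ (Arieli and Mueller-Frank, 2021). The range is nevertheless long enough to determine welfare. For large $T$, the discount factor $1-1/(N\sqrt T)$ puts almost all weight on agents $N$ through $TN$, so average discounted payoffs also approximate the targets.

The proof is in the Appendix and has three steps. The first offers a fine grid of small bets, so that each action reveals the cell containing the agent's log-odds. Public log-odds then drift by approximately $v(\pi^k)$ per period. Under (a), the $K$ processes move in different directions.

Under (b), they may share a direction. We then give the grid width $t$ in the first coordinate and make it much finer in the others. Within a cell, the first coordinate is nearly uniform, whatever the signal. The drift is therefore
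\[
v(\pi^k)-\frac{t^2}{24}\,(1,0,\dots,0)+o(t^2).
\]
Subtracting the same small vector from proportional vectors of different lengths makes them nonproportional. Under (c), the loss of order $t^2$ is parallel to the drift, and a term of order $t^4$ does the separating.

The second step places a large box in the path of each process, away from the other paths. For each box we add one action, which forgoes the small bets that vary within the box in exchange for a small bonus. It is uniquely optimal throughout the box, so a process that reaches the box stalls. The third step places large bets along the way, and a process collects exactly those that it passes before it stalls.

Theorem~\ref{thm:main} determines the weak order on a large domain.

\begin{theorem}[The weak order]\label{thm:order}
Let $\pi$ and $\pi'$ be regular information structures on at least three states.
\begin{enumerate}
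\item[(i)] Suppose that both are diffuse, or that both are normal with the same means. Then $\pi\succsim_W\pi'$ if and only if $\pi$ and $\pi'$ are Blackwell equivalent.
\item[(ii)] In general, $\pi\succsim_W\pi'$ only if their divergence vectors are proportional for every choice of the reference state. Hence, for any fixed $\pi'$ and finite $S$ with $|S|\ge2$, an open set of full measure of structures $\pi:\Omega\to\Delta(S)$ is incomparable with $\pi'$.
\end{enumerate}
\end{theorem}

A pair that fails condition (a) does so only on a knife edge.

\begin{corollary}\label{cor:garbling}
Let $\pi$ and $\pi'$ be any regular information structures on at least three states, and let $\alpha\in(0,1)$. Some regular garbling $\pi''$ of $\pi'$, which leaves the signal intact with probability at least $1-\alpha$, is such that the conclusion of Theorem~\ref{thm:main} holds for the pair $\pi,\pi''$.
\end{corollary}

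Here $\pi$ may be arbitrarily close to full information and $\pi'$ may be an arbitrarily weak regular garbling of it. Thus no margin of Blackwell superiority guarantees that one regular signal is socially better than another.

\section{Restricted Environments}\label{sec:restricted}

\subsection{Monotone Decision Problems}

When an order ranks too few experiments, a standard response is to restrict attention to monotone problems (Lehmann, 1988). In social learning, normal signals and single-crossing payoffs are also the leading case in which learning succeeds in the limit (Kartik et al., 2024). The restriction does not restore the value of precision.

\begin{theorem}\label{thm:monotone}
Let $\pi$ and $\pi'$ be normal, with means $m_0>m_1>\dots>m_d$, $d\ge2$, and precisions $p>p'$. For every $\varepsilon>0$ and integer $T\ge1$, there exist a normalized decision problem $\D$ with linearly ordered actions and an integer $N\ge1$ such that:
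\begin{enumerate}
\item[(i)] the payoff is increasing in the action in state $0$ and nonincreasing in every other state;
\item[(ii)] $V_i^{\D}(\pi,\sigma)\le\varepsilon$ and $V_i^{\D}(\pi',\sigma')\ge1-\varepsilon$ for all equilibria $\sigma,\sigma'$ and all $N\le i\le TN$.
\end{enumerate}
\end{theorem}

The action can be read as the scale of an investment that succeeds only in the best state. By (i), the payoff difference between any two actions changes sign at most once across the ordered states.

\subsection{Symmetric Signals}

The most familiar finite signals have proportional divergence vectors. With three states and $a>0$, let $\pi_a$ name the true state with probability $e^a/(e^a+2)$ and each other state with probability $1/(e^a+2)$. A larger $a$ is a Blackwell improvement. Theorem~\ref{thm:main} does not apply to this family, but the weak order does not rank it either.

\begin{proposition}\label{prop:symmetric}
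Let $a>a'>0$ and $\varepsilon>0$. There exist a normalized decision problem $\D$ and an integer $N$ such that $V_i^{\D}(\pi_a,\sigma)<\varepsilon V_i^{\D}(\pi_{a'},\sigma')$ for all equilibria $\sigma,\sigma'$ and all $i\ge N$.
\end{proposition}

Here the two processes follow the same ray, but the weaker signal fluctuates more per unit of distance. It is therefore more likely to settle the large question before the small one.

\section{Conclusion}

With three or more states, and signals that rule out no state, better information generically carries no preference-free guarantee for later agents. Under the conditions of Theorem~\ref{thm:main}, any payoffs can be approximated in every equilibrium. Among diffuse signals, the weak social value order is Blackwell equivalence.

Several questions remain. First, we have not characterized the weak order for all finite signals with proportional divergence vectors; repeated draws from one finite source are an example. Second, the argument needs at least two independent log-odds, so it does not characterize the weak order with two states. It also does not cover signals that rule out states. Third, our decision problems depend on the signals being compared, and their menus and stakes grow as $\varepsilon\to0$. Which rankings survive bounds on the number of actions or on the range of payoffs is open.

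\appendix
\section{Omitted Proofs}

\subsection{Preliminaries}

All distances use the maximum norm $\|\cdot\|$. Fix a regular $\pi$ and put
\[
W=\sum_{j=1}^d\big(\lambda_j^++e^{-\lambda_j}\big),\qquad \chi(R)=\E[W;\,W>R].
\]
Then $\|\lambda\|\le W$, and $W$ is integrable because $\E[e^{-\lambda_j}]=1$ and $v_j<\infty$. Hence $\chi(R)\to0$ as $R\to\infty$. If $\pi$ is bounded, $\chi(R)=0$ for large $R$.

A \emph{report} is a countably valued function $q$ of the signal and of an independent uniform random variable. Define
\[
\Delta_j(q)=-\log\E[e^{-\lambda_j}\mid q],\qquad D(q)=\E[\Delta(q)].
\]
On $\{q=a\}$ we have $\Delta_j(q)=\log(\PP(q=a)/\PP_j(q=a))$. If $\lambda_j$ is confined to an interval on that event, so is $\Delta_j(q)$. Also $\E[e^{-\Delta_j(q)}]=1$, and Jensen's inequality gives $0\le D_j(q)\le v_j$.

Given $\F_{i-1}$, the action $a_i$ is a report. By Bayes' rule, $\Delta^i:=Z^i-Z^{i-1}$ equals $\Delta(a_i)$, and $D^i:=\E[\Delta^i\mid\F_{i-1}]$ equals $D(a_i)$. In particular, $e^{-Z^i_j}$ is a martingale under $\PP$.

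\begin{lemma}\label{lem:reports}
\begin{enumerate}
\item[(i)] $\|\Delta(q)\|\le\E[W\mid q]$ for every report $q$.
\item[(ii)] As $R\to\infty$, $\|D(q)-D(q')\|\to0$ uniformly over reports $q,q'$ that agree on $\{W\le R\}$.
\item[(iii)] $\|D(q)\|\le(3+2\|v\|)\,\E[W;\,q\ne a]$ for every report $q$ and value $a$.
\item[(iv)] For every $\eta>0$, uniformly over decision problems and equilibria,
\[
\lim_{n\to\infty}\PP\Big(\max_{i\le n}\big\|Z^i-Z^0-(D^1+\dots+D^i)\big\|>\eta n\Big)=0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Jensen's inequality gives $\Delta_j\le\E[\lambda_j^+\mid q]$, and $-\Delta_j\le e^{-\Delta_j}=\E[e^{-\lambda_j}\mid q]$.

(ii) Let $\rho_\omega(a)=\PP_\omega(q'=a)/\PP_\omega(q=a)$. The $\PP_\omega$-expectation of $|\rho_\omega(q)-1|$ is at most $2\PP_\omega(W>R)$. Since $\PP\ll\PP_\omega$, it follows that $\rho_\omega(q)\to1$ in $\PP$-probability, uniformly over such pairs. On $\{W\le R\}$,
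\[
\Delta_j(q')-\Delta_j(q)=\log\rho_0(q)-\log\rho_j(q).
\]
Thus $\Delta(q')-\Delta(q)\to0$ in probability. By (i), the family of all $\Delta(q)$ is uniformly integrable, so the convergence holds in mean.

(iii) Let $x=\E[W;\,q\ne a]$. Then $\E[\Delta_j;\,q\ne a]\le x$ by (i), and $\PP_j(q\ne a)=\E[e^{-\lambda_j};\,q\ne a]\le x$. If $x\le1/2$, then $\Delta_j\le-\log(1-x)\le2x$ on $\{q=a\}$, so $D_j\le3x$. Otherwise $D_j\le v_j\le2v_jx$.

(iv) Split each $\Delta^i_j$ into its clipping to $[-b,b]$ and a remainder. By (i) and Jensen's inequality, the remainder has mean absolute value at most $\E[(W-b)^+]$. The centered clipped terms are orthogonal, so
\[
\E\Big|\sum_{i\le n}(\Delta^i_j-D^i_j)\Big|\le b\sqrt n+2n\,\E[(W-b)^+].
\]
Take $b=n^{1/4}$ and apply Doob's maximal inequality.
\end{proof}

A \emph{grid} is a vector $h\in(0,\infty]^d$. Its \emph{cells} are the closed boxes $\prod_j[n_jh_j,(n_j+1)h_j]$ with integer $n_j$, where the $j$th factor is $\R$ if $h_j=\infty$. An \emph{$h$-report} is a report whose value is a cell containing $z+\lambda$, for some fixed $z\in\R^d$. Ties between cells may be broken in any way. Every $h$-report satisfies $|\Delta_j(q)-\lambda_j|\le h_j$, and hence
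\begin{equation}\label{eq:rough}
|D_j(q)-v_j|\le h_j .
\end{equation}
When $h_1<v_1$, let $I_h(\pi)\subset\R^{d-1}$ be the smallest closed box that contains the slopes $(D_j(q)/D_1(q))_{j\ge2}$ of all $h$-reports. It is compact.

\subsection{Separating the Directions}

\begin{lemma}\label{lem:separate}
Under any of conditions (a)--(c), there are grids $h\in(0,\infty)^d$, with $h_1$ arbitrarily small, for which the boxes $I_h(\pi^k)$ are pairwise disjoint and lie in $(0,\infty)^{d-1}$.
\end{lemma}

\begin{proof}
We let $t\to0$. All error terms are uniform over $h$-reports, and so over $z$. We use the identity
\begin{equation}\label{eq:loss}
v_j-D_j(q)=\E\Big[\log\E\big[e^{-(\lambda_j-\E[\lambda_j\mid q])}\,\big|\,q\big]\Big].
\end{equation}

\emph{Case (a).} Take $h=(t,\dots,t)$. By \eqref{eq:rough}, the boxes shrink to the points $(v_j(\pi^k)/v_1(\pi^k))_{j\ge2}$, which are positive and distinct.

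\emph{Case (b).} Take $h=(t,t^3,\dots,t^3)$. Positivity, and disjointness for nonproportional pairs, follow as in case (a). Fix one structure and let $g$ be the density of $\lambda$. Given $q$, the variable $\lambda_1$ lies in an interval of length $t$. Thus \eqref{eq:loss} gives
\[
v_1-D_1(q)=\tfrac12\E[\operatorname{Var}(\lambda_1\mid q)]+O(t^3).
\]
Ties have probability zero, so
\[
\E[\operatorname{Var}(\lambda_1\mid q)]=\sum_{\text{cells }E}\ \min_m\int_{E-z}(x_1-m)^2g(x)\,dx,
\]
where $m$ ranges over the first side of $E-z$. Let $\bar g$ equal the average of $g$ on each set $E-z$. Replacing $g$ by $\bar g$ turns the sum into $t^2/12$ and changes it by at most $t^2\int|g-\bar g|$. This integral tends to zero uniformly in $z$. Indeed, that is clear for continuous functions with compact support, which are dense in $L^1$, and averaging is a contraction of $L^1$. Together with \eqref{eq:rough} for $j=2$, we obtain
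\[
\frac{D_2(q)}{D_1(q)}=\frac{v_2}{v_1}\Big(1+\frac{t^2}{24v_1}+o(t^2)\Big).
\]
Two distinct proportional vectors have the same $v_2/v_1$ and different $v_1$. Their boxes are therefore disjoint for small $t$.

\emph{Case (c).} Label the states so that $m_0>\dots>m_d$, and put $b_j=m_0-m_j$. For precision $p$, the variable $\xi=p(s-m_0)$ has law $N(0,p)$ in state $0$, and
\[
\lambda_j=b_j\xi+pb_j^2/2 .
\]
Take $h=(b_1t,1,\dots,1)$. An $h$-report reveals which interval contains $\xi$ in a partition of the line. The endpoints consist of an arithmetic progression with step $t$, together with progressions with steps $1/b_2,\dots,1/b_d$. Let $\ell\le t$ and $\bar\xi$ be the length and midpoint of the revealed interval. We have $\ell<t$ only if $\xi$ is within $t$ of one of the latter progressions, so $\PP(\ell<t)=O(t)$.

Let $\kappa_2,\kappa_3,\kappa_4$ be the cumulants of $\xi$ given $q$. Any law on an interval of length $t$ has fifth cumulant $O(t^5)$. Taylor's theorem in \eqref{eq:loss} therefore gives
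\[
v_j-D_j(q)=\frac{b_j^2}{2}\E[\kappa_2]-\frac{b_j^3}{6}\E[\kappa_3]+\frac{b_j^4}{24}\E[\kappa_4]+O(t^5).
\]
Given $q$, the variable $(\xi-\bar\xi)/\ell$ has density proportional to $e^{-\alpha x-\alpha'x^2}$ on $[-\frac12,\frac12]$, where $\alpha=\bar\xi\ell/p$ and $\alpha'=\ell^2/(2p)$. Its cumulants are smooth functions of $(\alpha,\alpha')$. Their derivatives are bounded, being joint cumulants of bounded variables up to sign. The third cumulant vanishes when $\alpha=0$, and the fourth equals $-1/120$ at $\alpha=\alpha'=0$. Hence, for a constant $C$ depending only on $p$,
\[
\kappa_3=C\bar\xi\ell^4+O\big(t^5(1+\bar\xi^2)\big),\qquad
\kappa_4=-\frac{\ell^4}{120}+O\big(t^5(1+|\bar\xi|)\big).
\]
Now $|\bar\xi-\xi|\le t$, $\E[\xi]=0$, and $\PP(\ell<t)=O(t)$. The Cauchy--Schwarz inequality gives $\E[\bar\xi\ell^4]=o(t^4)$. Thus $\E[\kappa_3]=o(t^4)$ and $\E[\kappa_4]=-t^4/120+o(t^4)$, so
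\[
D_j(q)=\frac{b_j^2}{2}\Big(p-\E[\kappa_2]+\frac{b_j^2t^4}{1440}+o(t^4)\Big).
\]
The term $\E[\kappa_2]\le t^2$ is the same for all $j$. All slopes therefore converge to positive limits, and
\begin{equation}\label{eq:normal}
\frac{D_2(q)}{D_1(q)}=\frac{b_2^2}{b_1^2}\Big(1+\frac{(b_2^2-b_1^2)\,t^4}{1440\,p}+o(t^4)\Big).
\end{equation}
Since $b_2>b_1$, distinct precisions give disjoint boxes for small $t$.
\end{proof}

The computation in case (c) also applies to $h=(b_1t,\infty,\dots,\infty)$, for which $\ell=t$ always.

\subsection{Travel and Capture}

A decision problem \emph{follows the grid $h$} on a set $U\subset\R^d$ if the actions that are optimal somewhere in $U$ can be labeled by distinct cells, so that each of them is optimal only at points of its own cell. For a compact box $J\subset(0,\infty)^{d-1}$, let
\[
C(J)=\{(x,xs):x\ge0,\ s\in J\},
\]
which is a closed convex cone.

\begin{lemma}[Travel]\label{lem:travel}
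Fix a regular $\pi$, a grid with $h_1<v_1$, and a compact box $J\subset(0,\infty)^{d-1}$ whose interior contains $I_h(\pi)$. Fix a coordinate $j$ and numbers $b,\gamma>0$. For $L>0$, put
\[
\Sigma=\{x\in C(J):x_j\le b\},\qquad U(r)=\{z:\operatorname{dist}(z/L,\Sigma)\le r\}.
\]
There is a constant $n_0$ such that the following holds for every sufficiently large $R$. Let $\tau$ be the first $i$ with $Z^i_j>bL-R-1$. Then
\[
\lim_{L\to\infty}\PP\big(\tau<n_0L\text{ and }Z^\tau\in U(\gamma)\big)=1,
\]
uniformly over decision problems that follow the grid on $U(2\gamma)\cap\{y_j\le bL-1\}$, and over their equilibria.
\end{lemma}

\begin{proof}
Let $\gamma L\ge R$. Suppose that $i\le\tau$ and $Z^{i-1}\in U(\gamma)$. On $\{W\le R\}$, the point $Y^i$ lies where the problem follows the grid. After relabeling, $a_i$ therefore agrees with an $h$-report on that event. By Lemma~\ref{lem:reports}(ii) and \eqref{eq:rough}, there is $g>0$ such that, for all large $R$,
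\begin{equation}\label{eq:cone}
D^i\in C(J)\qquad\text{and}\qquad D^i_j\ge g .
\end{equation}

Put $n_0=(b+2)/g$ and $S^i=D^1+\dots+D^i$. Choose $\eta\in(0,1/2)$ so that every point within $2\eta$ of $\{x\in C(J):x_j\le b+2\eta\}$ is within $\gamma$ of $\Sigma$. By Lemma~\ref{lem:reports}(iv), with probability tending to one,
\[
\|Z^i-Z^0-S^i\|\le\eta L\qquad\text{for all }i\le n_0L .
\]
Work on this event, with $L$ so large that $\|Z^0\|+\|v\|\le\eta L$.

We show by induction that $Z^i\in U(\gamma)$ for $i\le\min\{\tau,n_0L\}$. This holds at $i=0$. If it holds at all earlier dates, \eqref{eq:cone} gives $S^i\in C(J)$ and
\[
gi\le S^i_j\le Z^{i-1}_j-Z^0_j+\eta L+v_j\le(b+2\eta)L .
\]
Since $\|Z^i-S^i\|\le2\eta L$, we get $Z^i\in U(\gamma)$. The same display shows that every such $i$ is at most $(b+1)L/g$. Hence $\tau<n_0L$ for large $L$.
\end{proof}

Because $\E[e^{-\lambda_1}]=1$ and $\lambda_1$ is not almost surely zero, we can fix $\beta\in(0,1]$ with
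\begin{equation}\label{eq:beta}
\PP(\lambda_1<-3\beta)>0 .
\end{equation}
A decision problem has a \emph{trap at level $c$} on a set $U$ if some action $a^*$ satisfies the following.
\begin{enumerate}
\item[(T1)] It is the only optimal action at every $y\in U$ with $y_1\ge c$.
\item[(T2)] It is not optimal at any $y\in U$ with $y_1\le c-\beta$.
\item[(T3)] For any other action that is optimal somewhere in $U$, the coordinate $y_1$ varies by at most $\beta$ over all points of $\R^d$ where that action is optimal.
\end{enumerate}
The next lemma shows that beliefs neither cross a trap nor slide far along its boundary.

\begin{lemma}[Capture]\label{lem:capture}
Fix a regular $\pi$ and $\beta$ satisfying \eqref{eq:beta}. There is a constant $C_0$, and for every sufficiently large $R$ a constant $C_R$, with the following property. Consider an equilibrium history that leads to public log-odds $z$ with $z_1\ge c-R-2$. Suppose that the problem has a trap at level $c$ on the closed ball of radius $r+R$ around $z$, where $r>1$. Given that history, the $\PP$-probability that the public log-odds move more than $r$ from $z$ within $n$ further periods is at most
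\[
\frac{C_R+C_0\,n\,\chi(R)}{r-1}.
\]
\end{lemma}

\begin{proof}
Restart time so that $Z^0=z$, and let $\nu$ be the first $i$ with $\|Z^i-z\|>r$. Take $R$ so large that $p_*=\PP(\lambda_1<-3\beta,\ W\le R)>0$. For $i\le\nu$, put
\[
p_i=\PP(a_i\ne a^*,\ W(s_i)\le R\mid\F_{i-1}).
\]

We first claim that
\begin{equation}\label{eq:dissent}
\PP(\Delta^i_1<-\beta\mid\F_{i-1})\ge p_*p_i .
\end{equation}
By (T3), $\Delta^i_1<-\beta$ whenever $W\le R$, $a_i\ne a^*$, and $\lambda_1<-2\beta$. If $Z^{i-1}_1\ge c+2\beta$, the first two conditions imply the third by (T1), so the probability is at least $p_i$. If $Z^{i-1}_1<c+2\beta$, every signal with $W\le R$ and $\lambda_1<-3\beta$ gives $a_i\ne a^*$ by (T2), so the probability is at least $p_*$. This proves \eqref{eq:dissent}.

Since $\E[e^{-\Delta^i_1}\mid\F_{i-1}]=1$, it follows that
\[
\E[e^{-\Delta^i_1/2}\mid\F_{i-1}]
=1-\tfrac12\E\big[(1-e^{-\Delta^i_1/2})^2\mid\F_{i-1}\big]\le1-\kappa p_i,
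\]
where $\kappa=\frac12p_*(e^{\beta/2}-1)^2$. Thus $X_i=e^{-(Z^i_1-z_1)/2}$ is a positive supermartingale with $X_0=1$, and
\[
\kappa\,\E\sum_{i\le\nu}p_iX_{i-1}\le1 .
\]
If $Z^{i-1}_1\ge c+R$, then $p_i=0$ by (T1). Otherwise $X_{i-1}\ge e^{-R-1}$. Therefore $\E\sum_{i\le\nu}p_i\le e^{R+1}/\kappa$.

Lemma~\ref{lem:reports}(iii) gives $\|D^i\|\le(3+2\|v\|)(Rp_i+\chi(R))$ for $i\le\nu$. Let $H=Z^{\min\{\nu,n\}}-z$. Summing over dates and coordinates,
\[
\sum_j\E[H_j]\le C_R+C_0\,n\,\chi(R),\qquad
C_0=d(3+2\|v\|),\quad C_R=C_0Re^{R+1}/\kappa .
\]
Let $\varphi(x)=x+e^{-x}-1$, which satisfies $\varphi(x)\ge\max\{0,|x|-1\}$. Optional stopping gives $\E[e^{-H_j}]=1$, so $\E[\varphi(H_j)]=\E[H_j]$. On $\{\nu\le n\}$ we have $\sum_j\varphi(H_j)\ge r-1$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Order the structures so that $w_1\le\dots\le w_K$, and put $w_0=0$ and $w_{K+1}=1$. We choose the geometry first, then $R$, and finally a large scale $L$.

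\medskip\noindent\emph{Step 1: Geometry.}
Take $\beta$ satisfying \eqref{eq:beta} for every $\pi^k$. Take a grid from Lemma~\ref{lem:separate} with $h_1\le\beta$. Choose compact boxes $J^k$ and $\hat J^k$ in $(0,\infty)^{d-1}$, with the $\hat J^k$ pairwise disjoint, such that
\[
I_h(\pi^k)\subset\operatorname{int}J^k\qquad\text{and}\qquad J^k\subset\operatorname{int}\hat J^k .
\]
Choose integers $c_1,\dots,c_{K+1}$ with $c_1\ge2$ and $c_{k+1}\ge c_k+3$. Let them grow so fast that the boxes $c_k\hat J^k$, $k\le K$, have pairwise disjoint projections on every axis. Define
\[
Q^k=[c_k,c_k+\delta]\times c_k\hat J^k,\qquad
\Sigma^k=\{x\in C(J^k):x_1\le c_k\}.
\]
For $l\ne k$, the compact set $\{c_k\}\times c_k\hat J^k$ misses $C(J^l)$. We can therefore choose $\delta\in(0,1)$ so that $Q^k$ misses it too. We can then choose $\gamma\in(0,1/10)$ so that every $x$ within $4\gamma$ of $\Sigma^k$ satisfies
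\begin{equation}\label{eq:geometry}
x\notin Q^l\ \text{ for }l\ne k,\qquad\text{and}\qquad x\in Q^k\iff x_1\ge c_k .
\end{equation}

Let $L$ be a large multiple of $h_1$, and put $U^k(r)=\{z:\operatorname{dist}(z/L,\Sigma^k)\le r\}$. Let $B^k$ be the smallest box containing $LQ^k$ whose faces lie on grid hyperplanes. Its lower face in the first coordinate is $y_1=c_kL$. For large $L$, the projections of the $B^k$ on each axis are more than $2$ apart, and $U^k(3\gamma)$ is at distance more than $1$ from $B^l$ for $l\ne k$.

\medskip\noindent\emph{Step 2: The decision problem.}
Choose $\Lambda$ so that $[-\Lambda,\Lambda]^d$ contains every $B^k$ and every cell that meets some $U^k(3\gamma)$. Offer all bets $(j,c)$ with $c\in h_j\mathbb Z\cap[-\Lambda,\Lambda]$. Let $M$ be their number and put $\theta=1/(L(M+1))$. The stakes are as follows.
\begin{itemize}
\item Every bet has a base stake $\theta^2$.
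\item Add $\theta$ if the hyperplane $y_j=c$ contains a face of some $B^k$.
\item For $k=1,\dots,K+1$, add $w_k-w_{k-1}$ to the bet $(1,(c_k-1)L)$.
\end{itemize}
By Step 1, any bet whose hyperplane meets the interior of some $B^k$ has only the base stake.

The actions are all portfolios and $K$ further actions $a^1,\dots,a^K$. Let $P^k$ be the portfolio of those bets $(j,c)$ for which $B^k\subset\{y_j\ge c\}$. Action $a^k$ pays the same as $P^k$, plus a bonus in state $0$ that raises its score by $\theta^2(M+1)=\theta/L$.

We compare $a^k$ with the best portfolio. At $y\in B^k$, the portfolio $P^k$ falls short of the best one only through bets whose hyperplanes meet the interior of $B^k$. Each has stake $\theta^2$ and score at most $1$, so $a^k$ beats every portfolio. At a point at distance at least $\beta$ from $B^k$, the portfolio $P^k$ makes the wrong choice on a face bet. This costs at least $\theta(1-e^{-\beta})$, which exceeds the bonus for large $L$.

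Thus $a^k$ is the only optimal action on $B^k$, and it is not optimal at distance $\beta$ or more from $B^k$. A portfolio that is optimal somewhere in $U^k(3\gamma)$ is optimal only in its own cell. By \eqref{eq:geometry}, the problem has a trap at level $c_kL$ on $U^k(3\gamma)$, and it follows the grid on $U^k(3\gamma)\cap\{y_1\le c_kL-1\}$.

The base stakes, face stakes, and bonus add at most $3/L$ to the best score. Hence, for all $y$,
\begin{equation}\label{eq:value}
0\le F(y)-\sum_{k=1}^{K+1}(w_k-w_{k-1})\big(1-e^{(c_k-1)L-y_1}\big)^+\le\frac3L .
\end{equation}
The no-information payoff is $F(Z^0)$, which lies in $[0,3/L]$ for large $L$. The best payoff in each state $j\ge1$ is zero, so the full-information payoff is $\sup F\in[1,1+3/L]$. Normalizing the problem by a positive affine map preserves its equilibria and changes equilibrium payoffs by $O(1/L)$. It is therefore enough to estimate payoffs before normalization.

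\medskip\noindent\emph{Step 3: Payoffs.}
Fix $k$ and any equilibrium under $\pi^k$. Apply Lemma~\ref{lem:travel} with $j=1$ and $b=c_k$. Let $n_0$, $C_0$, $C_R$, and $\chi$ denote maxima over the $K$ structures, and put $N=\lceil n_0L\rceil+1$. With probability $1-o(1)$ as $L\to\infty$, we have
\[
\tau\le N-1,\qquad Z^\tau\in U^k(\gamma),\qquad Z^\tau_1>c_kL-R-1 .
\]
The ball of radius $\gamma L+R$ around $Z^\tau$ then lies in $U^k(3\gamma)$. By Lemma~\ref{lem:capture}, the probability of moving more than $\gamma L$ from $Z^\tau$ in the next $TN$ periods is at most
\[
\frac{C_R+C_0TN\chi(R)}{\gamma L-1}\ \longrightarrow\ \frac{C_0Tn_0\chi(R)}{\gamma}\qquad(L\to\infty).
\]
Fix $R$ so large that this limit is below $\varepsilon/2$.

Let $N\le i\le TN$. Since $\PP(\|\lambda\|>\gamma L)\to0$, with probability at least $1-\varepsilon/2-o(1)$ we have
\[
Y^i\in U^k(3\gamma)\qquad\text{and}\qquad|Y^i_1-c_kL|\le3\gamma L<L/2 .
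\]
On this event, \eqref{eq:value} gives $F(Y^i)=w_k+o(1)$. Since $0\le F\le1+3/L$, equation \eqref{eq:payoff} yields
\[
\big|V_i^{\D}(\pi^k,\sigma)-w_k\big|\le\varepsilon/2+o(1),
\]
uniformly in $k$, $\sigma$, and $i$. A large $L$ proves the first claim.

If every $\pi^k$ is bounded, take $R$ with $\chi(R)=0$. The bound in Lemma~\ref{lem:capture} then does not depend on $n$, so the same estimate holds for all $i\ge N$. \qed

\subsection{Proofs of Theorem~\ref{thm:order} and Corollary~\ref{cor:garbling}}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(i) Suppose that a signal $s'$ from $\pi'$ is obtained by garbling a signal $s$ from $\pi$. Then $e^{-\lambda'_j(s')}=\E[e^{-\lambda_j(s)}\mid s']$. By strict convexity of $-\log$, we have $v(\pi')\le v(\pi)$ coordinatewise, and $v(\pi')=v(\pi)$ only if $\lambda'(s')=\lambda(s)$ almost surely. In that case the two structures induce the same distribution of beliefs and are Blackwell equivalent.

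If the structures are equivalent, their divergence vectors coincide, so garbling preserves each agent's posterior. Given an equilibrium under $\pi'$, let agents under $\pi$ garble their signals and then play it. This is an equilibrium with the same payoffs, so $\pi\succsim_W\pi'$.

Conversely, let $\pi\succsim_W\pi'$. Agent~1 weakly prefers $\pi$ in every finite decision problem, so $\pi'$ is a garbling of $\pi$ by Blackwell's (1953) theorem. If the structures are not equivalent, then $v(\pi)\ne v(\pi')$, and condition (b) or (c) holds. Theorem~\ref{thm:main}, with target $0$ for $\pi$, target $1$ for $\pi'$, and $\varepsilon=1/3$, gives a contradiction.

(ii) The first claim follows in the same way from condition (a), with any state labeled $0$. For the second, consider the function
\[
\pi\mapsto v_1(\pi)v_2(\pi')-v_2(\pi)v_1(\pi').
\]
It is real-analytic on the connected set of stochastic matrices with positive entries. It is nonzero when $\pi(\cdot|1)=\pi(\cdot|0)\ne\pi(\cdot|2)$. Its zero set is therefore relatively closed and null. Regular structures form an open set of full measure, and those outside the zero set are incomparable with $\pi'$.
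\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:garbling}]
If $v(\pi)$ and $v(\pi')$ are not proportional, take $\pi''=\pi'$. Otherwise, choose a bounded function $g$ of the signal of $\pi'$ whose means in states $0,1,2$ are three distinct numbers $0,x_1,x_2$. This is possible because the three distributions are distinct. For small $t>0$, let $\rho_t$ be the binary garbling that reports $1$ with probability $\frac13+tg(s)$. Expanding its divergences,
\[
v_j(\rho_t)=\tfrac94t^2x_j^2\big(1-tx_j+O(t^2)\big),\qquad j=1,2 .
\]
The ratio $v_2(\rho_t)/v_1(\rho_t)$ is thus not constant in $t$. Choose $t$ at which it differs from $v_2(\pi')/v_1(\pi')$.

Let $\pi''$ show the original signal with probability $1-\alpha$ and the output of $\rho_t$ with probability $\alpha$, on disjoint signal spaces. Then $\pi''$ is regular, and it is bounded if $\pi'$ is. Moreover, $v(\pi'')=(1-\alpha)v(\pi')+\alpha v(\rho_t)$ is not proportional to $v(\pi)$. Condition (a) holds.
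\end{proof}

\subsection{Proofs of Theorem~\ref{thm:monotone} and Proposition~\ref{prop:symmetric}}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Take $\beta=1$ and $h=(b_1t,\infty,\dots,\infty)$. By \eqref{eq:normal}, we can choose $t$ small, with $h_1\le1$, and a number $b$ such that the slope $D_2/D_1$ is uniformly below $b$ for $\pi$ and uniformly above $b$ for $\pi'$. Choose boxes $J$ and $J'$ as in Lemma~\ref{lem:travel} whose first factors lie strictly below and strictly above $b$, respectively.

Let $L$ be a large multiple of $h_1$. List the $M$ bets $(1,c)$ with $c\in h_1\mathbb Z\cap[-L,L]$ in increasing order of $c$, and give each the stake $e^{-2L}/(LM)$. For $m=0,\dots,M$, action $m$ holds the first $m$ of them. Action $M+1$ holds all of them and the bet $(2,bL)$ with stake $1$. Property (i) is immediate.

Put $G(y)=(1-e^{bL-y_2})^+$. Then
\begin{equation}\label{eq:FG}
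0\le F\le G+1/L\ \text{ everywhere},\qquad F\ge G-1/L\ \text{ on }\{y_1\ge-L\}.
\end{equation}
As before, normalization changes payoffs by $O(1/L)$. On the set $\{y_1>-L,\ y_2<bL\}$, the problem has a trap at level $L+1/2$ with $a^*=M$. It follows the grid on the part of this set where $y_1<L$.

We apply Lemma~\ref{lem:travel} to
\[
\Sigma=\{x\in C(J):x_1\le1\}\ \text{ for }\pi,\qquad
\Sigma'=\{x\in C(J'):x_2\le b\}\ \text{ for }\pi' .
\]
Choose $\gamma$ so that their $4\gamma$-neighborhoods lie in $\{x_1>-1,\ x_2<b\}$ and $\{|x_1|<1\}$, respectively. Let $n_0$ serve for both, and put $N=\lceil(n_0+1)L\rceil+2$.

\emph{The more precise signal.} Argue as in Step 3 of the proof of Theorem~\ref{thm:main}, with $R$ large. For $N\le i\le TN$, the point $Y^i/L$ is within $3\gamma$ of $\Sigma$ with probability at least $1-\varepsilon/2-o(1)$. On this event $G(Y^i)=0$. By \eqref{eq:payoff} and \eqref{eq:FG}, $V_i^{\D}(\pi,\sigma)\le\varepsilon$ for large $L$.

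\emph{The less precise signal.} With probability $1-o(1)$, there is a first date $\tau<n_0L$ at which $Z^\tau_2>bL-R-1$. We now use the standard improvement argument (Banerjee and Fudenberg, 2004). Scores are affine in $(e^{-y_j})_j$, so $F(Z^i)\ge f_{a_i}(Z^i)=\E[F(Y^i)\mid\F_i]$. By Jensen's inequality,
\begin{equation}\label{eq:improve}
\E[F(Z^i)\mid\F_{i-1}]\ge\E[F(Y^i)\mid\F_{i-1}]\ge F(Z^{i-1}).
\end{equation}

Fix $B>R+1$. The quantity $\E[G(z+\lambda)]-G(z)$ is a continuous function of $z_2-bL$. It is strictly positive because $\lambda_2$ has full support. By \eqref{eq:FG}, for large $L$ the gain in \eqref{eq:improve} is bounded below, independently of $L$, whenever
\[
|Z^{i-1}_2-bL|\le B\qquad\text{and}\qquad Z^{i-1}_1\ge-L/2 .
\]
Since $0\le F\le2$, the expected number of such dates is bounded independently of $L$. The probability that there are more than $L$ of them is therefore $o(1)$.

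Apply the maximal inequality to the martingales $e^{-Z^i_j}$. The probability that $Z^i_1$ ever falls below $-L/2$ is $o(1)$. The probability that $Z^i_2$ falls below $bL-B$ after $\tau$ is at most $e^{R+1-B}$. Hence, with probability at least $1-e^{R+1-B}-o(1)$, some date no later than $N-1$ has $Z_2>bL+B$ and $Z_1\ge-L/2$. At that date $F\ge1-e^{-B}-1/L$.

By \eqref{eq:improve} and the maximal inequality for the nonnegative submartingale $F(Z^i)$, every $i\ge N$ satisfies
\[
V_i^{\D}(\pi',\sigma')\ge\E[F(Z^{i-1})]\ge\big(1-e^{R+1-B}-o(1)\big)\big(1-e^{-B}-1/L\big).
\]
Choose $B$ large and then $L$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:symmetric}]
Take $0<h_1=\beta<\min\{1,a'/3\}$, a number $x>0$, and a large multiple $L$ of $h_1$. Offer the bets $(1,c)$ with $c\in h_1\mathbb Z\cap[-L,L]$, each with stake $L^{-2}$, and the bet $(2,L+x\sqrt L)$ with stake $1$. The actions are all portfolios. Normalization changes payoffs by $o(1)$.

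Under $\pi_a$, the vector $\lambda$ takes the values $(a,a)$, $(-a,0)$, and $(0,-a)$. Their first coordinates differ by more than $h_1$. Actions therefore reveal signals until the first date $\tau$ with $|Z^\tau_1|>L-2a$. Until then $Z^i$ is a random walk. Both coordinates have drift
\[
\bar v_a=\frac{a(e^a-1)}{e^a+2},
\]
and the increments of $Z_2-Z_1$ have mean zero and variance $2a^2/(e^a+2)$.

As $L\to\infty$, the walk exits at the top with probability tending to one, and $\tau/L\to1/\bar v_a$ in probability. Anscombe's (1952) theorem states that the central limit theorem for sums of independent and identically distributed variables remains valid at a random index whose ratio to $L$ converges in probability to a positive constant. It gives
\[
\frac{Z^\tau_2-L}{\sqrt L}\ \Longrightarrow\ N(0,\varsigma_a^2),\qquad \varsigma_a^2=\frac{2a}{e^a-1}.
\]

In particular, $|Z^\tau_2-L-x\sqrt L|>2L^{1/4}$ with probability tending to one. Fix a large $R\ge2a$ with $\chi(R)=0$. On this event, after an exit at the top, the problem has a trap at level $L+\beta/2$ on the ball of radius $L^{1/4}+R$ around $Z^\tau$. By Lemma~\ref{lem:capture}, the public log-odds stay within $L^{1/4}$ of $Z^\tau$ forever with probability tending to one.

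The same reasoning applies to $a'$. Put $N=\lceil2L/\min\{\bar v_a,\bar v_{a'}\}\rceil$, and let $\Phi$ be the standard normal distribution function. By \eqref{eq:payoff}, uniformly over $i\ge N$ and over equilibria,
\[
V_i^{\D}(\pi_a,\sigma)\to1-\Phi(x/\varsigma_a),\qquad
V_i^{\D}(\pi_{a'},\sigma')\to1-\Phi(x/\varsigma_{a'}).
\]
Since $\varsigma_a<\varsigma_{a'}$, the ratio of these limits tends to zero as $x\to\infty$. Choose $x$ large and then $L$ large.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Ali, S. N. (2018). On the role of responsiveness in rational herds. \emph{Economics Letters}, 163.
\item Anscombe, F. J. (1952). Large-sample theory of sequential estimation. \emph{Proceedings of the Cambridge Philosophical Society}, 48.
\item Arieli, I., and M. Mueller-Frank (2021). A general analysis of sequential social learning. \emph{Mathematics of Operations Research}, 46.
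\item Banerjee, A. V. (1992). A simple model of herd behavior. \emph{Quarterly Journal of Economics}, 107.
\item Banerjee, A., and D. Fudenberg (2004). Word-of-mouth learning. \emph{Games and Economic Behavior}, 46.
\item Bikhchandani, S., D. Hirshleifer, and I. Welch (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy}, 100.
\item Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24.
\item Chen, X. (2026). Herding with multiple states. arXiv:2611.13632.
\item Hann-Caruthers, W., V. V. Martynov, and O. Tamuz (2018). The speed of sequential asymptotic learning. \emph{Journal of Economic Theory}, 173.
\item Kartik, N., S. Lee, T. Liu, and D. Rappoport (2024). Beyond unbounded beliefs: How preferences and information interplay in social learning. \emph{Econometrica}, 92.
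\item Lee, I. H. (1993). On the convergence of informational cascades. \emph{Journal of Economic Theory}, 61.
\item Lehmann, E. L. (1988). Comparing location experiments. \emph{Annals of Statistics}, 16.
\item Moscarini, G., and L. Smith (2002). The law of large demand for information. \emph{Econometrica}, 70.
\item Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021). From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 89.
\item Noguchi, S., H. Sato, K. Shimizu, and T. Sugano (2026). Information aggregation and social networks: Responsiveness and overturning. arXiv:2607.28921.
\item Sato, H., and K. Shimizu (2025). Value of information in social learning. arXiv:2503.05015, revised version.
\item Smith, L., and P. S\o rensen (2000). Pathological outcomes of observational learning. \emph{Econometrica}, 68.
\end{list}

\end{document}
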